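# The Critical Order for Conditional Prediction Intervals in Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Markov distributional conformal prediction requires a bandwidth $h$ with $nh^p\to\infty$ and $ph^2\to0$. This confines the Markov order $p$ to about $2\log n/\log\log n$. We show that this limit, including the constant 2, applies to every method, and that the minimax error jumps there.

We consider stationary Markov processes on $[0,1]$ whose transition densities are bounded above and below and have bounded partial derivatives up to order $s\ge2$, with constants free of $p$. Let the nominal level exceed $1/2$, and let $p\sim\gamma\log n/\log\log n$. The minimax error of the coverage given the sample is $(\log n)^{-s/\gamma+o(1)}$ if $\gamma<2$, and is bounded away from zero if $\gamma>2$. For intervals of nondegenerate length, both lower bounds also hold for the coverage given only the last $p$ observations. The jump disappears if the density of the lag vector is bounded uniformly in $p$.

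## 1 Introduction

A forecaster who uses a nonparametric Markov model must decide how many lags to include. More lags make the Markov assumption more credible, but they make the transition law harder to estimate. It is therefore natural to ask how large the order can be before conditional prediction intervals (PIs) become unattainable.

The unconditional coverage of split conformal prediction under dependence has been studied by Oliveira et al. (2024), Zheng and Proutiere (2024), and Barber and Pananjady (2025). For conditional coverage, Dai, Wu and Politis (2026), hereafter DWP, extend the distributional method of Chernozhukov et al. (2021) to Markov processes of order $p$. With $N=n-p+1$, they bound the error of a kernel estimator of the transition distribution by
$$O\Big(\frac{\log N}{\sqrt{Nh^p}}+h^2\Big),\tag{1}$$
and they study the asymptotic conditional validity of the resulting PI. Their Assumption A3 requires
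$$Nh^p\to\infty,\qquad ph^2\to0.\tag{2}$$

Suppose that
$$p\sim\gamma\,\frac{\log n}{\log\log n},\qquad\text{so that}\quad n=p^{(1/\gamma+o(1))p},\quad p=(\log n)^{1+o(1)}.\tag{3}$$
Then (2) can be met if $\gamma<2$ and cannot be met if $\gamma>2$. Yet the expression in (1), minimized over $h$, is $(\log n)^{-2/\gamma+o(1)}$ and tends to zero for every $\gamma$. The condition $ph^2\to0$ thus looks like a limitation of kernel smoothing, which a better estimator or more smoothness should remove. We show that neither can remove it.

The closest result that we know is in approximation theory. Krieg (2019) considers functions on $[0,1]^p$ with bounded partial derivatives up to an even order $s$. Recovering them to accuracy $\varepsilon$ in the supremum norm takes about $(p^{s/2}/\varepsilon)^{p/s}$ function values, so the factor $p^{p/2}$ already appears there. However, a supremum-norm bound may be caused by states that a process almost never visits, and this bound has no jump. Our lower bound holds at the state that the process actually occupies.

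Other work on growing memory concerns different models. For finite alphabets, the required sample size is exponential in the order (Han, Jana and Wu, 2021; Skorski, 2026). Sharan et al. (2018) and Park and Tu (2026) show that short contexts suffice when the past carries little information about the future. He and Yang (2026) obtain minimax calibration rates for scores with growing memory, localizing on a covariate of fixed dimension.

### 1.1 Our contributions

The following results concern the smoothness class of Section 2.1 and nominal levels above $1/2$.

1. For $\gamma>2$, no PI of nondegenerate length is conditionally valid uniformly over the class. This holds for every fixed $s$, even for transition densities arbitrarily close to 1 in $C^s$.
2. For $\gamma<2$, the minimax error is $(\log n)^{-s/\gamma+o(1)}$. This is the rate $n^{-s/(2s+p)}$ of Stone (1982), with no polynomial loss in $p$. The exponent therefore jumps from $s/2$ to $0$ at $\gamma=2$.
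3. If the density of the lag vector is bounded uniformly in $p$, the same upper bound holds for every $\gamma$. The jump is thus caused by the design that the Markov process generates for itself.

Section 2 gives the model and a PI that attains the rate. Section 3 states the results. All proofs are in the Appendix.

### 1.2 Notations

For a multi-index $\nu$, $\partial^\nu$ is the partial derivative of order $|\nu|$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $|I|$ for the length of an interval. Constants $c,C$ may change between occurrences and may depend on fixed parameters. They never depend on $n$, $p$ or the transition density.

## 2 Prediction Intervals with a Growing Markov Order

### 2.1 The model

Fix an integer $s\ge2$, a constant $L>1$ and $\alpha\in(0,1/2)$. Let $X_t=(Y_t,\dots,Y_{t-p+1})$, and let $f(y|x)$ be the transition density of a stationary Markov process of order $p$ on $[0,1]$. The class $\mathcal F_p$ is defined by two assumptions.

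- **B1** $1/L\le f\le L$.
- **B2** $f\in C^s([0,1]^{p+1})$, and $|\partial^\nu f|\le L$ for $1\le|\nu|\le s$.

By B1, the density of $X_{t+p}$ given $X_t$ is at least $L^{-p}$. Hence there is a unique stationary density $\rho_f$, and Doeblin's argument gives
$$\sup_{x,x'}d_{\rm TV}\big(\mathcal L(X_m|X_0=x),\mathcal L(X_m|X_0=x')\big)\le(1-L^{-p})^{\lfloor m/p\rfloor}.\tag{4}$$

**Remark 1.** Every member of $\mathcal F_p$ satisfies the ergodicity, smoothness and boundedness assumptions A1, A2 and A4 of DWP on its state space. We do not impose a mixing rate that is uniform in $p$. Under (3), the mixing time is nevertheless $O(pL^p)=n^{o(1)}$.

Our lower bounds use only a small part of the class. Fix any $0<\delta<\min\{\alpha,\frac12-\alpha,1-\frac1L\}$, and put
$$\mathcal F_p^\delta=\{f\in\mathcal F_p:\ |\partial^\nu(f-1)|\le\delta\ \text{ for }0\le|\nu|\le s\}.$$

### 2.2 Coverage errors

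A PI is an interval $\hat C\subset[0,1]$ computed from $Y_1,\dots,Y_n$ and independent randomization. Define its conditional and realized coverage errors by
$$\mathrm{CE}(\hat C,f)=\mathbb E\big|\mathbb P(Y_{n+1}\in\hat C\mid X_n)-(1-\alpha)\big|,$$
$$\mathrm{RE}(\hat C,f)=\mathbb E\Big|\int_{\hat C}f(y|X_n)\,dy-(1-\alpha)\Big|.$$
Conditional validity in the sense of DWP means $\mathrm{CE}\to0$. By Jensen's inequality, $\mathrm{CE}\le\mathrm{RE}$. The minimax error over all PIs is
$$R_n(p)=\inf_{\hat C}\sup_{f\in\mathcal F_p}\mathrm{RE}(\hat C,f).$$

A lower bound for CE needs a restriction on the PI. Indeed, reporting $[0,1]$ with probability $1-\alpha$, and a single point otherwise, gives $\mathrm{CE}=0$. We call a sequence of PIs **nondegenerate** if, for some $\zeta>0$,
$$\inf_{f\in\mathcal F_p^\delta}\mathbb P_f\big(\tfrac12+\zeta\le|\hat C|\le1-\zeta\big)\to1.$$
On $\mathcal F_p^\delta$, length and realized coverage differ by at most $\delta$. Hence every sequence with $\sup_f\mathrm{RE}\to0$ is nondegenerate.

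### 2.3 A minimum-distance prediction interval

The following procedure uses the selection rule of Yatracos (1985).

**Algorithm 1.** The inputs are the data and a finite set $\mathcal N\subset\mathcal F_p$.

1. Let $\mathcal E$ consist of the sets $\{(x,y):f'(y|x)>f''(y|x)\}$ with $f',f''\in\mathcal N$.
2. For $E\in\mathcal E$ and $f'\in\mathcal N$, let $T_E(f')$ be the average over $p<t\le n/2$ of
$$1_E(X_{t-1},Y_t)-\int 1_E(X_{t-1},y)f'(y|X_{t-1})\,dy.$$
3. Choose $\hat f\in\mathcal N$ minimizing $\max_E|T_E(\hat f)|$.
4. Output the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat f(\cdot|X_n)$.

## 3 Asymptotic Validity of PIs and Its Limit

Write $d_f(f',f'')=\iint|f'-f''|\,\rho_f(x)\,dx\,dy$. The key lemma gives a single list that approximates every transition density under its own stationary law.

**Lemma 1.** *Let $1/2<b<b'$. For all large $p$ there is a set $\mathcal N\subset\mathcal F_p$ with $\log|\mathcal N|\le p^{b'p}$ and*
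$$\sup_{f\in\mathcal F_p}\min_{f'\in\mathcal N}d_f(f,f')\le Cp^{-sb}.$$
*If the supremum is restricted to $f$ with $\rho_f\le L$, the same holds for all $0<b<b'$.*

**Theorem 1 (Below the critical order).** *Assume (3) with $0<\gamma<2$. Then*
$$R_n(p)=(\log n)^{-s/\gamma+o(1)}.$$
*Moreover, every nondegenerate sequence of PIs satisfies*
$$\sup_{f\in\mathcal F_p^\delta}\mathrm{CE}(\hat C,f)\ge(\log n)^{-s/\gamma-o(1)}.$$

**Theorem 2 (Above the critical order).** *Assume $\liminf p\log\log n/\log n>2$. Then*
$$\liminf_{n\to\infty}R_n(p)>0.$$
*Moreover, every nondegenerate sequence of PIs satisfies*
$$\liminf_{n\to\infty}\sup_{f\in\mathcal F_p^\delta}\mathrm{CE}(\hat C,f)>0.$$

**Remark 2 (Comparison with DWP).** Uniform validity at order $p$ takes $p^{(1/2+o(1))p}$ observations, whatever the value of $s$. The range of orders allowed by (2) therefore cannot be enlarged by any constant factor. For $s=2$ and $\gamma<2$, the exponent suggested by (1) is optimal.

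These statements are uniform over a class, so they do not conflict with results for one fixed process. Algorithm 1 is not computationally practical, and we do not claim that the kernel PI of DWP attains its rate. The case $\gamma=2$ is left open.

**Remark 3 (The construction).** Rounding $p$ suitable linear forms in the transformed lags gives nearly $p^{p/2}$ possible words. We attach an independent sign to each word. The difficulty is that a smooth kernel cannot read a word when some form is near a rounding boundary, and typically many forms are.

Our process repairs this itself. It spends a small part of its later randomness marking the ambiguous forms for erasure, so that the remaining word can be read smoothly. This adapts the idea of helper data from fuzzy extractors (Linnartz and Tuyls, 2003; Dodis et al., 2008). Here the helper data must also be written by a smooth, nearly uniform, time-homogeneous kernel.

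The last result shows that some concentration of the lag vector is necessary for the jump.

**Proposition 1 (Bounded design).** *Assume (3) with any $\gamma>0$. Then*
$$\inf_{\hat C}\ \sup_{f\in\mathcal F_p:\ \rho_f\le L}\mathrm{RE}(\hat C,f)\le(\log n)^{-s/\gamma+o(1)}.$$

## Appendix A. Proofs in Section 3

Throughout, $\psi(y)=-\cos2\pi y$. We also fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/8]$ and 0 on $[1/4,\infty)$. Lemmas 2–4 are stated and proved in Section A.4.

It suffices to prove the lower bounds for CE. Their proofs apply along subsequences. Along a subsequence where the stated bound on $R_n(p)$ failed, a nearly minimax PI would have $\sup_f\mathrm{RE}\to0$. It would then be nondegenerate, and $\mathrm{CE}\le\mathrm{RE}$ would give a contradiction.

### A.1 Proof of Theorem 1

**Step 1. The upper bound.** Fix $1/2<b<b'<1/\gamma$, and run Algorithm 1 with the set from Lemma 1. We have $\mathbb ET_E(f')=\iint_E(f-f')\rho_f$. Let
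$$\Delta=\max_{E,f'}|T_E(f')-\mathbb ET_E(f')|.$$
By (4), the Doob martingale of each underlying sum has increments bounded by $CpL^p$. Azuma's inequality, applied to at most $|\mathcal N|^3$ statistics, gives
$$\mathbb E\Delta\le CpL^p\sqrt{\log(2|\mathcal N|)/n}\le p^{-cp}.$$

For $f'\in\mathcal N$, take $E=\{\hat f>f'\}$. The definition of $\hat f$ gives
$$d_f(\hat f,f')=2\iint_E(\hat f-f')\rho_f\le4\max_{E'}|T_{E'}(f')|+4\Delta\le2d_f(f,f')+8\Delta.$$
Hence $\mathbb E\,d_f(\hat f,f)\le Cp^{-sb}$. Since $\hat f$ uses only the first half of the sample, (4) yields
$$\mathrm{RE}\le\mathbb E\int|\hat f-f|(y|X_n)\,dy\le Cp^{-sb}+2(1-L^{-p})^{\lfloor n/(2p)\rfloor}.$$
The last term is negligible. Letting $b\uparrow1/\gamma$ proves the upper bound.

**Step 2. A smooth random partition.** For the lower bound, fix $b>1/\gamma$ and put $B=p^b$. We smooth the Poisson selection rule of Li and El Gamal (2018). A related partition appears in Kindler et al. (2008).

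Let $\varphi$ be the probability density on $\mathbb R$ proportional to $(1+B^2u^2)^{-2}$. Then $|(\log\varphi)^{(k)}|\le C_kB^k$ for $k\ge1$, and $(\int\sqrt\varphi)^2\le C/B$. Put $\varphi_x(z)=\prod_j\varphi(x_j-z_j)$.

Let $(z_i,\tau_i)$ be a unit-intensity Poisson process on $\mathbb R^p\times(0,\infty)$, and define
$$\Gamma_i(x)=\frac{\tau_i}{\varphi_x(z_i)},\qquad \lambda_i(x)=\frac{\Gamma_i(x)^{-2}}{\sum_k\Gamma_k(x)^{-2}},\qquad K(x)=\arg\max_i\lambda_i(x).$$
Ties are broken by index. For fixed $x$, the $\Gamma_i(x)$ form a unit-rate Poisson process on $(0,\infty)$, so the series converges almost surely. The bounds on $\log\varphi$ extend this to uniform convergence on the cube, together with derivatives. Lemma 2, in the variable $Bx$, gives $|\partial^\nu\lambda_i|\le CB^{|\nu|}$ for $|\nu|\le s$.

For independent uniform signs $\sigma(i)$, put
$$f(y|x)=1+\varepsilon B^{-s}\sigma(K(x))\,\chi\big(1-\lambda_{K(x)}(x)\big)\psi(y).$$
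The label $K$ is locally constant where $\max_i\lambda_i>1/2$. Thus $f\in\mathcal F_p^\delta$ for a small fixed $\varepsilon$.

Since $sb>1$, we have $\rho_f\ge(1-B^{-s})^p\ge1/2$ for large $p$. For fixed $x$, the probability that $\max_i\lambda_i(x)\ge7/8$ is an absolute constant $c_0>0$. The cutoff therefore equals 1 at $X_n$ with probability at least $c_0/2$.

**Step 3. The current label is new.** A point $(z,\tau)$ added to the Poisson process is selected at $x$ with probability $e^{-\tau/\varphi_x(z)}$. For fixed $x,x'$, Mecke's formula gives
$$\mathbb P(K(x)=K(x'))\le\int\min(\varphi_x,\varphi_{x'})\le\prod_{j=1}^p\Lambda(x_j-x'_j),$$
where $\Lambda=\sqrt\varphi*\sqrt\varphi$ and $\int\Lambda\le C/B$.

Fix $t\le n$. Whatever the Poisson points and signs, the distinct variables in $(X_{t-1},X_n)$ have joint density at most $4^p$. Integrate $\prod_j\Lambda(y_{n+1-j}-y_{t-j})$ successively in $y_n,y_{n-1},\dots,y_{n-p+1}$. At each stage the variable occurs in only one remaining factor. Hence
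$$\mathbb P\big(K(X_n)=K(X_{t-1})\big)\le(C/B)^p.$$
The sum over $-p4^p<t\le n$ is at most $p^{-cp}$.

Apply Lemma 3 given the Poisson points, with $K_t=K(X_{t-1})$ and $\bar g=\varepsilon B^{-s}$, and then average. For a nondegenerate PI this gives $\sup_f\mathrm{CE}\ge cp^{-sb}$ for large $n$. Let $b\downarrow1/\gamma$. ∎

### A.2 Proof of Theorem 2

The classes increase with $p$, and conditioning on more lags can only increase CE. We may therefore assume (3) with $\gamma>2$. Choose $\kappa>0$ with $1/\gamma<1/2-4\kappa$.

Let $q$ be the largest power of two not exceeding $p^{1-\kappa}$, and let $\ell$ be the largest power of two not exceeding $\log^2p$. Put
$$a=p^{-\kappa},\qquad M=\lfloor p/(q+1)\rfloor-2.$$
Then $M\asymp p^\kappa$, $Mq\sim p$ and $a\sqrt q\asymp p^{1/2-3\kappa/2}$.

Let $H$ be a $q\times q$ Hadamard matrix, so that its entries are $\pm1$ and $H^\top H=qI$. Divide $\{1,\dots,q\}$ into consecutive *groups* of size $\ell$. For a small fixed $\varepsilon\le1/4$, put
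$$\theta=\int_0^1\sqrt{1+\varepsilon\cos2\pi z}\,dz<1.$$

**Step 1. Construct the process.** A *frame* consists of $q+1$ consecutive values $y_0,\dots,y_q$, whose indices are called *phases*. For a frame, define
$$v=(\cos4\pi y_j)_{j=1}^q,\qquad u=aHv.$$
Let $y'_0,\dots,y'_q$ be the following frame. For each group $G$, define
$$W_G=\sum_{i\in G}e^{-a^{-1}\sin^2\pi u_i},\qquad R_G=\prod_{j\in G}(1+\varepsilon\sin2\pi y'_j),\qquad D_G=\frac{\sqrt{R_G}+W_G}{1+R_G}.$$
The *symbol* of $G$ in the first of these two frames is "erased" if $R_G\ge1$. Otherwise it is $(\lfloor u_i\rfloor)_{i\in G}$.

If $D_G<1/2$, then $R_G\ne1$. If also $R_G<1$, then $W_G<1$, so no $u_i$ with $i\in G$ is an integer. Consequently,
$$\text{the symbol is locally constant on }\{D_G<1/2\}.\tag{5}$$

Suppose that the next observation is assigned phase $\phi\in\mathbb Z_{q+1}$. Its lag vector $x$ then contains the beginning of the current frame and at least $M+1$ complete frames. Number the complete frames $1,2,\dots$ backwards in time. Let the *word* $w_\phi(x)$ list the symbols of all groups in frames $2,\dots,M+1$. Let $D^\phi(x)$ be the sum of the corresponding $D_G$.

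Attach an independent uniform sign $\sigma(\phi,w)$ to every phase and word. Set
$$f_0(y|x)=1+\varepsilon\cos4\pi y,$$
and, for $\phi\ne0$,
$$f_\phi(y|x)=1+\varepsilon S_\phi(x)\sin2\pi y+\varepsilon\,\sigma(\phi,w_\phi(x))\,\chi(D^\phi(x))\,\psi(y),$$
where
$$S_\phi=\frac{p^2W_GR_{G,<\phi}}{1+p^2W_GR_{G,<\phi}}.$$
Here $G$ is the group containing $\phi$, and $W_G$ is computed from frame 1. The product $R_{G,<\phi}$ is the part of $R_G$ with $j<\phi$, which is available from the current frame.

The process infers the phase from its own past. With $x_j$ denoting the value at lag $j$, put
$$A_\phi(x)=\prod_{\substack{1\le j\le p\\ j\equiv\phi\ (\mathrm{mod}\ q+1)}}(1+\varepsilon\cos4\pi x_j),\qquad \omega_\phi=\frac{A_\phi}{\sum_{\phi'}A_{\phi'}}.$$
Our transition density is
$$f^\sigma(y|x)=\sum_\phi\omega_\phi(x)f_\phi(y|x).$$
We generate $Y_t$ by drawing $\Phi_t$ from $\omega(X_{t-1})$ and then using $f_{\Phi_t}$. The label at time $t$ is $K_t=(\Phi_t,w_{\Phi_t}(X_{t-1}))$.

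**Step 2. Verify smoothness.** We use the tame functions of Lemma 2. Each derivative of $u_i$ of order $1,\dots,s$ is $O(a)$. Thus $a^{-1}\sin^2\pi u_i$ has bounded derivatives of these orders, and $W_G$ is tame.

The products $R_G$, $R_{G,<\phi}$ and $A_\phi$ are tame, because their logarithms are sums of smooth functions of distinct coordinates. It follows that $D_G$, $D^\phi$, $S_\phi$ and $\omega_\phi$ are tame, with constants free of $p$ and $\varepsilon$.

Hence $S_\phi$, $\omega_\phi$ and $\chi(D^\phi)$ have bounded derivatives. By (5), the sign is locally constant on a neighborhood of the support of $\chi(D^\phi)$. Therefore $|\partial^\nu(f^\sigma-1)|\le C\varepsilon$ for $|\nu|\le s$. Fix $\varepsilon$ so that every $f^\sigma$ belongs to $\mathcal F_p^\delta$.

**Step 3. The phases are synchronized.** Let $Z_t=2Y_t\bmod1$. Both $\sin2\pi y$ and $\psi(y)$ change sign under $y\mapsto y+1/2$. So under $f_\phi(\cdot|x)$, the variable $Z_t$ has density
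$$1+\varepsilon1\{\phi=0\}\cos2\pi z.\tag{6}$$
The weights $\omega(X_{t-1})$ depend only on $Z_{t-p},\dots,Z_{t-1}$. Thus $(Z_t)$ is itself a Markov process of order $p$, with a unique stationary law.

Compare it with a perfect clock. Let $\Phi_t^\circ=\Phi_0^\circ+t$ with $\Phi_0^\circ$ uniform, and let the $Z_t^\circ$ be conditionally independent with densities (6). By Bayes' rule, $\omega$ is the posterior law of $\Phi_t^\circ$ given $Z^\circ_{t-p},\dots,Z^\circ_{t-1}$. The law of this block is therefore invariant for the transition kernel of $Z$. By uniqueness,
$$(Z_{t-p},\dots,Z_t,\Phi_t)\overset d=(Z^\circ_{t-p},\dots,Z_t^\circ,\Phi_t^\circ).$$

In particular, $\Phi_t$ is uniform. Moreover, $\mathbb P(\Phi_{t+1}\ne\Phi_t+1)$ and $\mathbb E[1-\omega_{\Phi_t}(X_{t-1})]$ both equal the expected posterior mass of the wrong phases for the perfect clock. This mass is
$$\frac1{q+1}\sum_{\phi\ne\phi'}\int\frac{A_\phi A_{\phi'}}{\sum_{\phi''}A_{\phi''}}\le\frac1{q+1}\sum_{\phi\ne\phi'}\int\sqrt{A_\phi A_{\phi'}}\le q\theta^{2M}.\tag{7}$$
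Let $k^*(x)$ be the label obtained from a phase that maximizes $\omega_\phi(x)$. Then $\mathbb P(K_{n+1}\ne k^*(X_n))\le q\theta^{2M}\to0$.

Define the *periodic process* to start from $(X_{n-2p},\Phi_{n-2p+1})$ and to use the kernels $f_\phi$ with phases increasing by one. By (7), it can be coupled to agree with our process through time $n+1$, except with probability $2pq\theta^{2M}=o(1)$.

**Step 4. The word is readable and has few erasures.** In this step we work with the periodic process, given $\sigma$ and its starting state and phase.

The reflection $y\mapsto\frac12-y\pmod 1$ fixes $\sin2\pi y$ and reverses $\psi(y)$. The term containing $\sigma$ therefore does not affect the conditional law of $\sin2\pi Y_t$. Also, the following product telescopes:
$$\prod_{\phi\in G}(1+\varepsilon S_\phi\sin2\pi y'_\phi)=\frac{1+p^2W_GR_G}{1+p^2W_G}.\tag{8}$$
Given all observations before $(y'_j)_{j\in G}$, we may thus compute expectations of functions of $R_G$ using the density (8) on $[0,1]^G$.

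Drop the subscript $G$. We have $\int\sqrt R=\theta^\ell$, $W\le\ell$, and
$$D\,\frac{1+p^2WR}{1+p^2W}\le\sqrt R+\frac W{1+p^2W}+\frac{WR}{1+R}\le p^{-2}+(\ell+1)\sqrt R.$$
Summing over at most $p$ groups gives
$$\mathbb ED^{\Phi_{n+1}}(X_n)\le p^{-1}+p(\ell+1)\theta^\ell\to0.$$
Hence
$$\mathbb P\big(\chi(D^{\Phi_{n+1}}(X_n))=1\big)\to1.\tag{9}$$

By (8), the conditional probability that $G$ is erased is at most $\theta^\ell+\min(1,p^2W_G)$. By (6), the entries of $v$ are i.i.d. within and across frames. They are symmetric and have variance $1/2$. The Berry–Esseen theorem gives, for every interval $I$,
$$\mathbb P(u_i\in I)\le\frac{C(|I|+a)}{a\sqrt q}.\tag{10}$$

Chebyshev's inequality confines $u_i$ to $|u_i|\le a^{-1/9}a\sqrt q$, except with probability $a^{2/9}$. Summing (10) over the integers near this range gives
$$\mathbb P\big(\operatorname{dist}(u_i,\mathbb Z)\le a^{1/3}\big)\le Ca^{2/9}.$$
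If this event fails for every $i\in G$, then $W_G\le\ell e^{-4a^{-1/3}}$. Thus
$$\mathbb P(G\text{ is erased})\le\theta^\ell+C\ell a^{2/9}+p^2\ell e^{-4a^{-1/3}}\to0.\tag{11}$$

**Step 5. Every typical word is rare.** Call $(\phi,x)$ *good* if at most a fraction $\kappa$ of the symbols in $w_\phi(x)$ are erased and
$$\prod_{j=1}^p|\sin4\pi x_j|\ge p^{-\kappa p}.$$
We have $\mathbb E[-\log|\sin4\pi Y_t|]\le C$. Together with (11), Markov's inequality and the coupling, this shows that $(\Phi_{n+1},X_n)$ is good with probability tending to one.

Fix $\phi$ and $w$. We bound the volume of the good $x$ with $w_\phi(x)=w$. Change variables to $v_j=\cos4\pi x_j$ in the $Mq$ coordinates of nonzero phase in frames $2,\dots,M+1$. On the good set, this costs a factor of at most $C^pp^{\kappa p}$.

Next apply the orthogonal matrix $H/\sqrt q$ in each frame. The word confines at least $(1-\kappa)Mq$ of the new coordinates to intervals of length $(a\sqrt q)^{-1}$. To integrate the others, use the rotation-invariant bound
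$$1_{[-1,1]^{Mq}}(v)\le e^{(Mq-|v|^2)/2}.$$
For large $p$, the volume is therefore at most
$$C^pp^{\kappa p}(a\sqrt q)^{-(1-\kappa)Mq}\le p^{-(1/2-3\kappa)p}.\tag{12}$$

**Step 6. The current label is new.** First let $-p4^p<t\le n-p$. In the original process, $K_t$ is known at time $n-p$. Given the history at that time, $X_n$ has density at most $2^p$. By (12), the probability that the current state is good and repeats one of these labels is at most
$$(n+p4^p)\,2^p\,p^{-(1/2-3\kappa)p}\to0.$$

For $n-p<t\le n$, use the periodic process. The equality $K_t=K_{n+1}$ forces $n+1-t$ to be a multiple of $q+1$, which leaves at most $M+2$ values of $t$. For each of them, frame 2 at time $t$ and frame 2 at time $n+1$ are distinct frames of the periodic process.

By (11), the first group of the latter frame is not erased, with probability tending to one. On that event, equal labels force the two frames to have the same $\lfloor u_1\rfloor$. By independence and (10), the total probability of such a coincidence is $O(M/(a\sqrt q))=o(1)$.

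**Step 7. Combine the bounds.** Apply Lemma 3 with
$$g(x,(\phi,w))=\varepsilon\chi(D^\phi(x))1\{\phi\ne0\},\qquad\bar g=\varepsilon.$$
By (9), the coupling and the uniformity of $\Phi_{n+1}$, we have $g(X_n,K_{n+1})=\bar g$ with probability tending to one. Steps 3 and 6 control the remaining terms. For every nondegenerate PI,
$$\sup_{f\in\mathcal F_p^\delta}\mathrm{CE}(\hat C,f)\ge\varepsilon\,\frac{\sin2\pi\zeta}{2\pi}-o(1).\qquad∎$$

### A.3 Proof of Proposition 1

Repeat Step 1 of Section A.1 with $0<b<b'<1/\gamma$, using the last assertion of Lemma 1. ∎

### A.4 Technical Lemmas

Call a positive function $A$ on a cube *tame* if $|\partial^\nu A|\le CA$ for $1\le|\nu|\le s$.

**Lemma 2.** *The following hold with constants that depend only on $s$, $\chi$ and the constants of the inputs.*

1. *If $h$ has bounded derivatives of orders $1,\dots,s$, then $e^h$ is tame.*
2. *A positive linear combination of any number of tame functions with a common constant is tame. This includes uniformly convergent series.*
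3. *The product and quotient of two tame functions are tame, as is the square root of a tame function.*
4. *If $A$ is tame, then $\chi(A)$ has bounded derivatives up to order $s$. So does $A$ if $A\le1$.*

*Proof.* Part 2 follows by linearity. By the chain rule, $A$ is tame exactly when $\log A$ has bounded derivatives of orders $1,\dots,s$. The number of terms involved depends only on $s$. This proves parts 1 and 3. For part 4, note that the derivatives of $\chi$ at $A$ vanish unless $A\le1/4$. ∎

**Lemma 3 (An unseen sign).** *Let $\sigma$ assign independent uniform signs to a countable set of labels. Given $\sigma$, generate a stationary process as follows. Draw a label $K_t$ from a law that depends only on $X_{t-1}$. Then draw $Y_t$ from the density*
$$f^\circ(y|X_{t-1},K_t)+\sigma(K_t)\,g(X_{t-1},K_t)\,\psi(y),$$
*assumed to be at least $1/2$. Suppose that the label law, the density $f^\circ$ and the function $g\in[0,\bar g]$ do not depend on $\sigma$.*

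*Let $\mathcal R$ be the event that $K_{n+1}=K_t$ for some $-p4^p<t\le n$. For every PI, every label-valued function $k^*$ and every $\zeta\in(0,1/4]$, the average of CE over $\sigma$ is at least*
$$\begin{aligned}&\bar g\Big[\frac{\sin2\pi\zeta}{2\pi}\,\mathbb P\big(g(X_n,K_{n+1})=\bar g\big)-2\,\mathbb P\big(|\hat C|\notin[\tfrac12+\zeta,1-\zeta]\big)\Big]\\&\qquad-2\,\mathbb P\big(K_{n+1}\ne k^*(X_n)\big)-\mathbb P(\mathcal R)-e^{-2^p}.\end{aligned}$$

*Proof.* For each $\sigma$,
$$\mathrm{CE}\ge\mathbb E_\sigma\big[\sigma(k^*(X_n))\,(1\{Y_{n+1}\in\hat C\}-1+\alpha)\big].$$
Average over $\sigma$ and replace $k^*(X_n)$ by $K_{n+1}$, at a cost of at most $2\mathbb P(K_{n+1}\ne k^*(X_n))$. Integrating out $Y_{n+1}$ leaves
$$\mathbb E\Big[g(X_n,K_{n+1})\int_{\hat C}\psi\Big]+\mathbb E[\sigma(K_{n+1})V],\tag{13}$$
where $V=\int_{\hat C}f^\circ(y|X_n,K_{n+1})\,dy-1+\alpha$ lies in $[-1,1]$.

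If $\hat C$ has endpoints $u$ and $1-v$ with $u+v\in[\zeta,\frac12-\zeta]$, then
$$\int_{\hat C}\psi=\frac{\sin2\pi u+\sin2\pi v}{2\pi}\ge\frac{\sin2\pi(u+v)}{2\pi}\ge\frac{\sin2\pi\zeta}{2\pi}.$$
In all cases the integral is at least $-1$. This bounds the first term of (13).

For the second term, split each conditional density of $Y_t$ into an equal mixture of the uniform density and a remainder. Choose between them with independent fair coins. Let $t_0\le0$ be the last time that ends a run of $p$ uniform choices. Then
$$\mathbb P(t_0\le-p4^p)\le(1-2^{-p})^{4^p}\le e^{-2^p}.$$

Given the coins, $X_{t_0}$ is uniform and independent of $\sigma$. The likelihood of $X_{t_0}$, $(K_t,Y_t)_{t_0<t\le n}$ and $K_{n+1}$ involves only the signs $\sigma(K_t)$ with $t_0<t\le n$. These variables and the randomization determine $V$. On $\mathcal R^c\cap\{t_0>-p4^p\}$, the sign $\sigma(K_{n+1})$ is conditionally uniform given them. Hence
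$$|\mathbb E[\sigma(K_{n+1})V]|\le\mathbb P(\mathcal R)+e^{-2^p}.\qquad∎$$

**Lemma 4 (Smoothness of the design).** *Fix $r,m\ge1$ and let $B\ge\sqrt p$. Draw $x$ from any law, and then draw $y_1,\dots,y_p$ from conditional densities $f_t(y_t|x,y_1,\dots,y_{t-1})\ge c$. Let $\rho$ be the marginal density of $(y_1,\dots,y_p)$. Fix $j$, write $\partial_j=\partial/\partial y_j$, and suppose that $|\partial_j^kf_t|\le CB^{(k-2)_+}$ for all $t$ and $1\le k\le r$. Then*
$$\big\|\partial_j^k\rho/\rho\big\|_{L^m(\rho)}\le C'B^k\qquad(1\le k\le r).$$

*Proof.* Let $Q=\prod_tf_t$. For $t>j$ we have $\int\partial_jf_t\,dy_t=0$. Thus $\partial_j\log Q$ is one bounded term plus a martingale with at most $p$ bounded increments. Each of its fixed moment norms is $O(\sqrt p)=O(B)$.

For $k\ge2$, the chain rule gives $|\partial_j^k\log Q|\le CpB^{k-2}\le CB^k$. The ratio $\partial_j^kQ/Q$ is a linear combination of products of these derivatives, with total order $k$. Its $L^m$ norm is therefore $O(B^k)$.

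Finally, $\partial_j^k\rho/\rho=\mathbb E[\partial_j^kQ/Q\mid y_1,\dots,y_p]$, and Jensen's inequality applies. ∎

#### Proof of Lemma 1

Put $B=p^b$, and fix $b''\in(b,b')$. The density $\rho_f$ is obtained by running $p$ steps from a stationary state. Lemma 4 with $r=1$, and with $\sqrt p$ in place of $B$, gives
$$\|\partial_j\log\rho_f\|_{L^m(\rho_f)}\le C_m\sqrt p\qquad\text{for every }m\ge1.\tag{14}$$

**Step 1. Approximate the design in one coordinate.** Let $J=\lceil p^{b''}\rceil$, and fix an integer $r\ge sb/(b''-b)$. Let $\mathsf Q_j$ be the orthogonal projection, in coordinate $j$, onto piecewise polynomials of degree less than $r$ on $J$ equal intervals.

Define a smoothing operator on $C^s[0,1]$ as follows. Extend the function by its Taylor polynomials of degree $s$ at the endpoints. Then convolve, at scale $1/B$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s-1$ vanish. This operator is linear and fixes constants. On bounded subsets of $C^s$, its uniform error is $O(B^{-s})$, and its output has $k$th derivative $O(B^{(k-s)_+})$.

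Apply the operator in the variable $y_j$ to each of the $p$ transition factors, and renormalize the factor with $t=j$. The other factors remain densities by linearity. Each factor changes by $O(B^{-s})$ and, for large $p$, stays above $1/(2L)$.

Let $\tilde\rho$ be the resulting marginal density. The chain rule for relative entropy gives
$$\|\sqrt{\rho_f}-\sqrt{\tilde\rho}\|^2\le CpB^{-2s}.$$
Since $s\ge2$, Lemma 4 applies to $\tilde\rho$. With the chain rule for derivatives and Hölder's inequality, it gives $\|\partial_j^r\sqrt{\tilde\rho}\|\le CB^r$. By the iterated Poincaré inequality,
$$\|(I-\mathsf Q_j)\sqrt{\tilde\rho}\|\le C(B/J)^r\le CB^{-s}.$$
Therefore, for every $j$,
$$\|(I-\mathsf Q_j)\sqrt{\rho_f}\|^2\le CpB^{-2s}.\tag{15}$$

**Step 2. Cover the designs.** The $\mathsf Q_j$ commute. Let $\Pi$ be the spectral projection of $\sum_j(I-\mathsf Q_j)$ onto the eigenvalues not exceeding $p/\log p$. By (15) and Markov's inequality,
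$$\|(I-\Pi)\sqrt{\rho_f}\|^2\le Cp(\log p)B^{-2s}.$$

Define $\mathsf Q'_j$ in the same way as $\mathsf Q_j$, but with $J'=J\lceil pB^s\rceil$ intervals. Poincaré's inequality and (14) give
$$\Big\|\Big(I-\prod_j\mathsf Q'_j\Big)\sqrt{\rho_f}\Big\|^2\le Cp^2/J'^2\le CB^{-2s}.$$
All these projections commute. Since $J'\le p^C$, the range of $\Pi\prod_j\mathsf Q'_j$ has dimension at most
$$2^p(rJ)^p(rJ')^{p/\log p}\le(CJ)^p.$$

Cover the unit ball of this range by sets of diameter $B^{-s}$. For each set containing the projection of some $\sqrt{\rho_f}$, choose one such $\rho_f$. This gives a family $\mathcal D\subset\{\rho_f:f\in\mathcal F_p\}$ with $\log|\mathcal D|\le(CJ)^p$. For every $f$,
$$\min_{\rho\in\mathcal D}\|\sqrt{\rho_f}-\sqrt\rho\|^2\le Cp(\log p)B^{-2s}\le B^{-s}.\tag{16}$$
The last inequality holds for large $p$ because $sb>1$.

**Step 3. Cover the transition densities under a fixed design.** Fix $\rho\in\mathcal D$. For functions on $[0,1]^{p+1}$, write $\|g\|_\rho=\|g\sqrt\rho\|$.

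Let $\mathsf P$ project onto the tensor cosine basis functions with frequency $k\in\mathbb N_0^{p+1}$ of Euclidean norm at most $B\sqrt{p+1}$. Its rank is at most
$$e^{p+1}\Big(\sum_{i\ge0}e^{-i^2/B^2}\Big)^{p+1}\le(CB)^{p+1}.$$
For every $C^1$ function $h$, Parseval's identity gives $\|(I-\mathsf P)h\|\le B^{-1}\max_i\|\partial_ih\|$.

Take $h=g\sqrt\rho$, where $g$ is $C^1$ and $|g|\le2L$. Split according to whether $|\partial_i\log\rho|\le B$. Since $b>1/2$, (14) with $m$ large gives
$$\|g\,\partial_i\log\rho\|_\rho\le B\|g\|_\rho+CB^{-s}.$$
We have $\partial_ih=(\partial_ig+\frac12g\,\partial_i\log\rho)\sqrt\rho$. Absorbing $\frac12\|g\|_\rho$ into the left side yields
$$\|g\|_\rho\le2\|\mathsf P(g\sqrt\rho)\|+\frac2B\max_i\|\partial_ig\|_\rho+CB^{-s}.\tag{17}$$

Suppose that $f,f'\in\mathcal F_p$ satisfy $\|\mathsf P(\sqrt\rho\,\partial^\nu(f-f'))\|\le B^{-s}$ for all $|\nu|<s$. Apply (17) to $\partial^\nu(f-f')$ for $|\nu|=s-1,\dots,0$ in turn. This gives $\|f-f'\|_\rho\le CB^{-s}$.

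There are at most $(p+2)^s$ vectors $\mathsf P(\sqrt\rho\,\partial^\nu f)$, each of norm at most $L$. Covering their ranges gives a $CB^{-s}$-net $\mathcal N_\rho\subset\mathcal F_p$ for $\|\cdot\|_\rho$, with $\log|\mathcal N_\rho|\le(CB)^{p+1}$.

**Step 4. Combine the covers.** Let $\mathcal N=\bigcup_{\rho\in\mathcal D}\mathcal N_\rho$. Then $\log|\mathcal N|\le p^{b'p}$ for large $p$. Given $f$, choose $\rho$ by (16), and choose $f'\in\mathcal N_\rho$ by Step 3. Since $\rho_f\le2\rho+2(\sqrt{\rho_f}-\sqrt\rho)^2$,
$$d_f(f,f')\le2\|f-f'\|_\rho+4B^{-s}\le CB^{-s}.$$

For the last assertion, use Step 3 with $\rho\equiv1$. Then $\partial_i\log\rho=0$, so the condition $b>1/2$ is not needed. If $\rho_f\le L$, we obtain $d_f(f,f')\le L\|f-f'\|\le CB^{-s}$. ∎
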